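# On the Number of Atoms Needed for the Gradient of the Expected Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Bayesian experimental design (BED) requires estimates of the gradient of the expected information gain (EIG). A cheap estimator, BEEG-AP, replaces the prior by $M$ atoms. Since $M$ atoms carry at most $\log M$ nats, its cost appears to be exponential in the EIG. We ask how many atoms are needed when they may be dependent. For identifiable models with Gaussian noise and $d$ parameters, we propose two ways of choosing the atoms whose bias tends to zero uniformly over all priors and noise levels, and hence over all values of the EIG. For analytic forward models the bias is $O(M^{-2/d}\log M)$. We prove that no atomic prior improves on this rate, including the logarithm. The best constant in the small-noise limit is governed by sphere packing, and we determine it for $d=1$, $8$ and $24$. Without identifiability, exponentially many atoms can be necessary for every choice that does not depend on the design.

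## 1 Introduction

When data are expensive, the conditions of an experiment should be chosen with care. BED does this by maximizing a utility, most often the EIG, which is the mutual information between the parameters and the data. The maximization is commonly done by stochastic gradient ascent, and its cost is dominated by runs of the forward model.

Ao and Li (2024) proposed biased estimation of the EIG gradient with atomic priors (BEEG-AP). It draws $M$ parameters independently from the prior and differentiates the EIG of their empirical distribution, at the cost of $M$ simulations. They showed that the underlying objective never exceeds $\log M$, and concluded that the cost grows exponentially with the EIG.

That argument applies to every prior with $M$ atoms, but it concerns the value of the EIG. An optimizer is unaffected by an additive constant. It is therefore natural to ask whether a prior with few atoms can lose almost all of the EIG and still have the right gradient.

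In this paper we show that it can, and we find the number of atoms required. Our first method, BEEG-LS, keeps the formula of BEEG-AP and draws all atoms from one small random window. Our second method, BEEG-LC, places a cubature rule in that window. It reaches bias $\varepsilon$ with $O((\varepsilon^{-1}\log\varepsilon^{-1})^{d/2})$ atoms, however large the EIG is. We then prove a matching lower bound by studying the least Fisher information of a Gaussian mixture with $M$ components. All proofs are in the Appendix.

### Related Work

Sample reuse for the EIG is due to Huan and Marzouk (2013). Logarithmic ceilings for contrastive and other lower bounds are discussed by Poole et al. (2019) and McAllester and Stratos (2020). Goldfeld et al. (2020) analyze the plug-in estimate of the value under Gaussian noise. These results concern independent samples. The ceiling is usually avoided by working with an approximation to the posterior or the evidence. Examples are Laplace-based importance sampling (Beck et al. 2018), learned proposals (Foster et al. 2020), MCMC (Ao and Li 2024) and score matching (Phillips, Kerrigan and Rainforth 2026). Goda et al. (2022) remove the bias using a random, unbounded number of samples. The closest idea to our windows is that of Sordoni et al. (2021), who split a large mutual information by the chain rule and draw contrastive samples conditionally. We discard the large term of such a split and bound its gradient.

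Finite Gaussian mixtures have been studied in information theory. Wu and Verdú (2010) use quadrature rules as channel inputs. Ma, Wu and Yang (2025) find the order of a mixture needed for a given accuracy in one dimension, and we borrow their local moment matching. Wang, Barletta and Dytso (2025) obtain a related logarithmic factor for the support of capacity-achieving inputs. For our problem, the inequality of Stam (1959) and the $\log M$ ceiling give a lower bound of order $M^{-2/d}$, which is not sharp. Our optimal construction combines the ground-state prior of Bickel (1981) with Gaussian smoothing of lattices (Micciancio and Regev 2007). Our lower bound adapts the linear programming method for designs (Yudin 1997) and packings (Cohn and Elkies 2003). We know of no earlier noise-uniform bound for the gradient under an atomic prior, and no earlier asymptotic formula for the Fisher information problem.

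## 2 Preliminary Knowledge

### Problem Formulation

The parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$ and has prior $\pi$. At design $\lambda$ we observe
$$y=f(\theta,\lambda)+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),$$
where $f$ and $\nabla_\lambda f$ are continuous. For any prior $\nu$ on $\Theta$, let $U(\lambda;\nu)$ be the EIG. We fix a design and a unit direction in design space, and denote the directional derivative by a dot. Write
$$G(\nu)=\dot U(\lambda;\nu),\qquad x=f/\sigma,\qquad v=\dot f/\sigma,\qquad Y=x(\theta)+\epsilon,$$
and let $\phi$ be the standard Gaussian density.

Draw $\theta\sim\nu$, then $Y$, and then $\theta'$ from the posterior given $Y$. Primes denote values at $\theta'$. Corollary 1 of Ao and Li (2024) gives the first equality below. The others hold because $\theta$ and $\theta'$ are i.i.d. given $Y$:
$$G(\nu)=\mathbb E[(Y-x')\cdot(v-v')]=\mathbb E\,h=\mathbb E\operatorname{tr}\operatorname{Cov}(x,v\mid Y),\qquad h=\tfrac12(x-x')\cdot(v-v').\tag{1}$$

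We use two assumptions at the given design, with a constant $K\ge1$. Neither restricts the prior on $\Theta$ or the noise level.

**Assumption 1 (identifiability).** The diameter of $\Theta$ is at most $K$, and for all $\theta,\theta'\in\Theta$,
$$K^{-1}|\theta-\theta'|\le|f(\theta)-f(\theta')|\le K|\theta-\theta'|,\qquad|\dot f(\theta)-\dot f(\theta')|\le K|\theta-\theta'|.$$

**Assumption 2 (analyticity).** The maps $f$ and $\dot f$ extend holomorphically to the $1/K$-neighborhood of $\Theta$ in $\mathbb C^d$, and are bounded there by $K$.

Unless stated otherwise, $C$ denotes constants depending only on $d$, $n$ and $K$.

### Atomic Priors and Simulation Cost

An *$M$-atom scheme* is a random probability measure $\nu=\sum_{i=1}^Mw_i\delta_{\theta_i}$ on $\Theta$. With independent noises and $Y_i=x_i+\epsilon_i$, it gives the estimator
$$\widehat G=\sum_{i=1}^Mw_i\,\frac{\sum_jw_j\phi(Y_i-x_j)\,(Y_i-x_j)\cdot(v_i-v_j)}{\sum_jw_j\phi(Y_i-x_j)}.\tag{2}$$
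This costs $M$ simulations. By (1), its mean given $\nu$ is $G(\nu)$, so its bias is $\mathbb EG(\nu)-G(\pi)$. BEEG-AP is the case of independent atoms from $\pi$ with equal weights. Part 2 of the next lemma shows that, for this choice, the exponential cost does extend to the gradient.

**Lemma 1.** *Let Assumption 1 hold.*

1. *We have $|G(\nu)|\le C$ for every prior, and $\mathbb E\widehat G^2\le C$ for every scheme.*
2. *If $\sigma\le1$ and $\pi$ has a bounded density, then BEEG-AP satisfies $|\mathbb E\widehat G|\le C\|\pi\|_\infty Me^{-U(\lambda;\pi)}$.*

## 3 A Localized Representation of the EIG Gradient

The two parameters in (1) are typically $O(\sigma)$ apart. This suggests revealing $\theta$ up to a somewhat larger error before the experiment is run.

Let $\psi(\xi)=\prod_{k=1}^d\cos(\pi\xi_k/2)$ on $[-1,1]^d$ and $\psi=0$ elsewhere, so that $\psi^2$ is a probability density. For $R\ge1$, draw $\theta\sim\pi$ and $\xi\sim\psi^2$ independently, and put $Z=\theta+R\sigma\xi$. The law of $\theta$ given $Z=z$ is the *windowed prior*
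$$\pi_z(d\theta)\propto\psi\Big(\frac{z-\theta}{R\sigma}\Big)^2\pi(d\theta).$$
It involves neither the design nor the forward model.

**Lemma 2.** *Under Assumption 1, for every prior $\pi$, every $\sigma>0$ and every $R\ge1$,*
$$|\mathbb EG(\pi_Z)-G(\pi)|\le CR^{-2}.$$

The EIG under $\pi_z$ is at most $d\log R+C$, by (A.3) below. Thus a window can remove an arbitrarily large amount of information while hardly changing the gradient.

## 4 Estimating the EIG Gradient with Dependent Atoms

### Local Sampling

The simplest use of Lemma 2 is to draw one center $Z$, draw $M$ atoms independently from $\pi_Z$, and give them equal weights. We call this BEEG with local sampling (BEEG-LS). Each atom still has law $\pi$, so only the dependence between atoms distinguishes it from BEEG-AP.

**Theorem 1.** *Let Assumption 1 hold, $M\ge2$ and $R=(M/\log M)^{1/(d+2)}$. For every prior and every $\sigma>0$, BEEG-LS satisfies*
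$$|\mathbb E\widehat G-G(\pi)|\le C\Big(\frac{\log M}{M}\Big)^{2/(d+2)}.$$

### Local Cubature

For analytic models we can do better. Take $R\ge3$ and cut the window into cubes of side
$$\ell=\min\big\{\sigma\sqrt{\log R},\ 1/(4K\sqrt d)\big\}.$$
On each cube, replace $\pi_Z$ by a positive measure with the same moments up to degree $N=\lceil A\log R\rceil$. By Tchakaloff's theorem (Bayer and Teichmann 2006), at most $\binom{N+d}{d}$ points of $\Theta$ in the cube suffice. We fix a measurable choice of these rules and call the result BEEG with local cubature (BEEG-LC).

**Theorem 2.** *For $M\ge2$, one can choose $A$ and $R$, depending only on $M,d,n,K$, such that BEEG-LC has at most $M$ atoms and satisfies*
$$|\mathbb E\widehat G-G(\pi)|\le C\,\frac{\log M}{M^{2/d}}$$
*for every prior, every $\sigma>0$ and every model obeying Assumptions 1 and 2. When $M$ is below a constant, a single atom is used instead.*

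The atoms do not depend on the design, so (2) is an unbiased gradient of the objective $\mathbb EU(\lambda;\nu)$. This objective is still at most $\log M$, but it has the right shape.

**Corollary 1.** *Suppose the design space is convex with diameter $L$, and both assumptions hold at every design and in every direction. For BEEG-LC, the function $U(\lambda;\pi)-\mathbb EU(\lambda;\nu)$ varies by at most $CLM^{-2/d}\log M$. Every maximizer of $\mathbb EU(\lambda;\nu)$ is within this amount of the optimal EIG.*

## 5 The Least Bias of an Atomic Prior

We now allow the scheme to use full knowledge of the model and the design, and let $\sigma\to0$. In this section $\Theta=[0,1]^d$, the prior has a continuous positive density, Assumption 1 holds, and $f,\dot f$ are $C^1$ in $\theta$. Put $B=D_\theta f$, $\dot B=D_\theta\dot f$, $F=B^\top B$ and
$$S(\theta)=\tfrac12F^{-1/2}\big(B^\top\dot B+\dot B^\top B\big)F^{-1/2}.$$
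We assume that $S(\theta)$ is positive definite on $\Theta$. This means that the chosen direction increases the Fisher information of the experiment.

Call a family of schemes $(\nu_\sigma)$ *faithful* if $\mathbb E\nu_\sigma\to\pi$ weakly as $\sigma\to0$. BEEG-AP, BEEG-LS and BEEG-LC are all faithful. Define the least limiting bias by
$$\beta_M=\inf\ \liminf_{\sigma\to0}|\mathbb EG(\nu_\sigma)-G(\pi)|,$$
where the infimum is over faithful families of $M$-atom schemes. For a positive definite matrix $S$, let
$$\mathcal J_S(p)=\int_{\mathbb R^d}\frac{\nabla p^\top S\,\nabla p}{p},\qquad J_M(S)=\inf_\mu\mathcal J_S(\mu*\phi),$$
where $\mu$ ranges over probability measures on $\mathbb R^d$ with at most $M$ atoms.

**Theorem 3.** *As $\sigma\to0$, $G(\pi)\to\mathbb E_\pi\operatorname{tr}S(\theta)$. Moreover*
$$\beta_M=\mathbb E_\pi J_M(S(\theta)).$$
*If $S(\theta)$ is constant, the same value is obtained without requiring faithfulness.*

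It remains to evaluate $J_M$. Let $\omega_d$ be the volume of the unit ball and $j_d^2$ its first Dirichlet eigenvalue, so that $j_d$ is the first positive zero of the Bessel function of order $d/2-1$. Set
$$c_d(\Delta)=\frac{j_d^2}{2\pi^2d}\Big(\frac{\omega_d^2}{\Delta}\Big)^{2/d}.$$
Let $\Delta_d^{\rm lat}$ be the largest density of a lattice sphere packing. With $\hat g(\xi)=\int g(x)e^{-2\pi ix\cdot\xi}dx$, let
$$\Delta_d^{\rm LP}=\inf_g\ \omega_d2^{-d}\,g(0)/\hat g(0)\tag{3}$$
be the Cohn–Elkies bound. The infimum is over real even Schwartz functions with $\hat g\ge0$, $\hat g(0)>0$, and $g\le0$ outside the unit ball. It is positive and finite.

The two densities coincide for $d=1$ (Cohn and Elkies 2003), $d=8$ (Viazovska 2017) and $d=24$ (Cohn et al. 2017). Their values are $1$, $\pi^4/384$ and $\pi^{12}/12!$.

**Theorem 4.** *For every $d\ge1$ and every positive definite $S$, as $M\to\infty$,*
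$$c_d(\Delta_d^{\rm LP})-o(1)\ \le\ \frac{M^{2/d}\,J_M(S)}{(\det S)^{1/d}\log M}\ \le\ c_d(\Delta_d^{\rm lat})+o(1).$$

The upper bound comes from the points of a lattice inside an ellipsoid, with slowly varying weights. The mixture then has ripples at the frequencies of the dual lattice. The most economical way to suppress them is to make the dual lattice a densest packing.

**Corollary 2.** *In every dimension, $\beta_M$ has exact order $M^{-2/d}\log M$. For $d\in\{1,8,24\}$,*
$$\beta_M\sim c_d(\Delta_d^{\rm lat})\;\mathbb E_\pi\big[(\det S(\theta))^{1/d}\big]\;\frac{\log M}{M^{2/d}}.$$
*The constants $c_d(\Delta_d^{\rm lat})$ are $2$, about $0.73$ and about $0.30$. They are attained asymptotically by atoms on affine images of $\mathbb Z$, $E_8$ and the Leech lattice. No $M$-atom scheme improves on the rate in Theorem 2.*

## 6 Examples

### A Toy Algebraic Model

The toy model of Ao and Li (2024) has $\theta\sim\mathrm{Unif}[0,1]$, $\lambda\in[0,1]^2$, and two outputs that are polynomial in $\theta$. The first is
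$$0.5\,\theta^3\lambda_1+\theta e^{-|0.2-0.5\lambda_1|}+\lambda_1^2,$$
and the second does not involve $\lambda_1$. The $\theta$-derivative of the first output is at least $e^{-0.3}$. Hence both assumptions hold with a single $K$ for all $\lambda_1\ne0.4$.

For $\lambda_1<0.4$ and the direction of $\lambda_1$, we have $S>0$. As $\sigma\to0$ with $M$ fixed, the relative bias of BEEG-AP tends to $1$. That of BEEG-LS is $O((\log M/M)^{2/3})$, and that of BEEG-LC is $O(M^{-2}\log M)$. The least value among faithful schemes is $(2+o(1))M^{-2}\log M$.

### A Model That Is Not Identifiable

Let $\pi$ be uniform on $\Theta=[0,1]\cup[2,3]$, and let $\lambda\in[0,1]$. Put $f=\theta$ on the first interval and $f=\theta-2+\lambda$ on the second. Our two assumptions hold except for the lower bound on $|f(\theta)-f(\theta')|$. Here $e^{U(\lambda;\pi)}$ has order $1/\sigma$.

**Theorem 5.** *In this model, for all sufficiently small $\sigma$, a scheme that does not depend on $\lambda$ and has absolute bias at most $1/2$ for all $\lambda\in[0,1]$ must have $M\ge1/(30\sigma)$.*

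## 7 Conclusion

For identifiable models with Gaussian noise, the exponential cost of BEEG-AP comes from the independence of its atoms. With dependent atoms the cost no longer grows with the EIG. For analytic models, order $(\varepsilon^{-1}\log\varepsilon^{-1})^{d/2}$ atoms are necessary and sufficient for bias $\varepsilon$. When the design changes the overlap between distant explanations of the data, the exponential cost can return.

These results are theoretical and have not been tested numerically. The cost remains exponential in $d$, and the lower bounds apply to estimators of the form (2), not to every algorithm using $M$ simulations. The exact constant outside dimensions $1$, $8$ and $24$ is left open.

## Appendix A. Proofs of Results

We begin with three estimates under Assumption 1. Let $p$ be the density of $Y$ under the prior in use, and put $D=|x-x'|$.

For any prior, $Y-x$ and $Y-x'$ are both standard Gaussian. Since $D^2\le2|Y-x|^2+2|Y-x'|^2$, Cauchy–Schwarz and Assumption 1 give
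$$\mathbb Ee^{D^2/16}\le2^{n/2},\qquad|\theta-\theta'|\le K\sigma D,\qquad|v-v'|\le K^2D.\tag{A.1}$$

For an atomic prior, let $P_{ij}$ be the probability that $(\theta,\theta')$ has indices $(i,j)$. Using $ab/(a+b)\le\frac12\sqrt{ab}$, we get for $i\ne j$
$$P_{ij}=\int\frac{w_iw_j\phi(y-x_i)\phi(y-x_j)}{p(y)}\,dy\le\tfrac12\sqrt{w_iw_j}\,e^{-|x_i-x_j|^2/8}.\tag{A.2}$$

Finally, put $W=\phi(Y-x)/p(Y)$. If a prior $\mu$ is carried by $m$ disjoint cubes $Q$ of side $\sigma$, then
$$e^{U(\lambda;\mu)}\le\mathbb EW=\sum_Q\int\frac{\int_Q\phi(y-x)^2d\mu}{p(y)}\,dy\le\sum_Q\int\sup_{Q\cap\Theta}\phi(y-x)\,dy\le Cm.\tag{A.3}$$
Here we used Jensen's inequality, $p(y)\ge\int_Q\phi(y-x)d\mu$, and $\operatorname{diam}x(Q\cap\Theta)\le K\sqrt d$.

### Proof of Lemma 1

By (A.1), $|G(\nu)|\le K^2\mathbb ED^2/2\le C$. The estimator (2) is a convex combination, so Jensen's inequality gives $\mathbb E\widehat G^2\le K^4\mathbb E[|Y-x'|^2D^2]\le C$.

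For independent atoms, (A.2) and $|x_1-x_2|\ge|\theta_1-\theta_2|/(K\sigma)$ give
$$|\mathbb E\widehat G|\le CM\,\mathbb Ee^{-|x_1-x_2|^2/16}\le CM\|\pi\|_\infty\sigma^d.$$
By (A.3), $\sigma^d\le Ce^{-U(\lambda;\pi)}$ for $\sigma\le1$. ∎

### Proof of Lemma 2

For $u\in\{x,v\}$, put $\Delta_u=\mathbb E[u\mid Y,Z]-\mathbb E[u\mid Y]$. By (1) and the law of total covariance,
$$G(\pi)-\mathbb EG(\pi_Z)=\mathbb E[\Delta_x\cdot\Delta_v].$$
It suffices to prove $\mathbb E|\Delta_u|^2\le CR^{-2}$.

Fix $Y$, and write $\mathbb E_q$ for the posterior expectation over $\theta$. Define
$$s_\theta(z)=(R\sigma)^{-d/2}\psi\Big(\frac{z-\theta}{R\sigma}\Big),\qquad\bar s=\mathbb E_qs_\theta,\qquad k=\mathbb E_qs_\theta^2,\qquad\tilde u=u-\mathbb E_qu.$$
Then $k$ is the density of $Z$ given $Y$. Since $\mathbb E_q\tilde u=0$,
$$k\Delta_u=\mathbb E_q[\tilde u\,s_\theta^2]=\mathbb E_q[\tilde u\,(s_\theta-\bar s)(s_\theta+\bar s)].$$
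Apply Cauchy–Schwarz and $\mathbb E_q(s_\theta+\bar s)^2\le4k$, and integrate over $z$:
$$\int k|\Delta_u|^2dz\le4\,\mathbb E_q\big[|\tilde u|^2\,\|s_\theta-\bar s\|_{L^2}^2\big].$$
Since $\psi\in H^1$, we have $\|s_\theta-s_{\theta'}\|_{L^2}\le\|\nabla\psi\|_{L^2}|\theta-\theta'|/(R\sigma)\le CD/R$. With $\bar D=\mathbb E[D\mid\theta,Y]$, it follows that $\|s_\theta-\bar s\|_{L^2}\le C\bar D/R$. Also $|\tilde u|\le K^2\bar D$. Therefore $\mathbb E|\Delta_u|^2\le CR^{-2}\mathbb ED^4\le CR^{-2}$. ∎

### Proof of Theorem 1

Fix $Z$ and put $\mu=\pi_Z$. Let $P$ be the law of $(\theta,\theta',Y)$ under $\mu$. Let $\bar P$ be its law under the empirical prior $\nu$, averaged over the atoms. The part of $\bar P$ on which the two indices differ has the following density with respect to $P$:
$$\mathbb E\Big[\frac{M-1}{W+W'+\sum_{k=3}^MW_k}\Bigm|\theta,\theta',Y\Big].$$
Here $W_k=\phi(Y-x_k)/p(Y)$ for fresh draws $\theta_k\sim\mu$, so each $W_k$ has conditional mean $1$. By Jensen's inequality, the density is at least
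$$\frac{M-1}{W+W'+M-2}\ge1-\frac{W+W'}{M-1}.$$
Hence (A.3) gives $\|P-\bar P\|_{\rm TV}\le2\mathbb EW/(M-1)\le CR^d/M$.

Both laws satisfy (A.1). Splitting $\mathbb Eh$ at $D^2=32\log M$ therefore gives
$$|\mathbb E[G(\nu)\mid Z]-G(\mu)|\le CR^dM^{-1}\log M+CM^{-1}.$$
Add the error from Lemma 2 and substitute the value of $R$. ∎

### Proof of Theorem 2

Put $T=\log R$. At most $C(R/\sqrt T)^d$ cubes meet both the window and $\Theta$. This is clear if $\ell=\sigma\sqrt T$, and otherwise it follows from $\operatorname{diam}\Theta\le K$. The rule $\nu$ thus has at most $C_A(R^2\log R)^{d/2}$ atoms.

Fix $Z$ and put $\mu=\pi_Z$. Subtracting constants from $x$ and $v$ does not change (1), so we may assume $|x|,|v|\le CR$ on the window. With $m_u(y)=\int u\,\phi(y-x)\,d\mu$,
$$G(\mu)=\int\Big(m_{x\cdot v}-\frac{m_x\cdot m_v}{m_1}\Big)dy,$$
and the same formula holds for $\nu$. On the convex cone $|m_x|,|m_v|\le CRm_1$, the integrand is $CR^2$-Lipschitz in its four arguments.

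Take a point $\theta_0\in\Theta$ in one of the cubes. On the complex ball of radius $2\sqrt d\,\ell\le1/(2K)$ about $\theta_0$, Cauchy's estimates give
$$|x-x(\theta_0)|+|v-v(\theta_0)|\le C\ell/\sigma\le C\sqrt T.$$
Since $|\phi(y-x)|=\phi(y-\operatorname{Re}x)\,e^{|\operatorname{Im}x|^2/2}$, we have on this ball
$$|u\,\phi(y-x)|\le CR^2e^{CT}e^{-|y-x(\theta_0)|^2/4},\qquad u\in\{1,x,v,x\cdot v\}.$$
The cube lies in the ball of half the radius. There, the Taylor polynomial of degree $N$ in $\theta$ has error at most $2^{-N}$ times this bound. Both measures give that polynomial the same integral over the cube.

Summing over cubes and integrating over $y$ yields
$$|G(\nu)-G(\mu)|\le CR^4e^{CT}2^{-N},$$
with constants independent of $A$. Choose $A$ so that this is at most $CR^{-2}$. By Lemma 2 the total bias is at most $CR^{-2}$.

Take $R^2=cM^{2/d}/\log M$ with $c$ small enough to leave at most $M$ atoms. For bounded $M$, Lemma 1 gives the claim with a single atom drawn from $\pi$. ∎

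### Proof of Corollary 1

Integrate the bound of Theorem 2 along the segment between two designs. Expectation and integration commute because $|G|\le C$. The second claim follows by comparing the maximizer with any other design. ∎

### Proof of Theorem 3

**Local form.** Near a point $\theta_0$, use the coordinate $t=F(\theta_0)^{1/2}(\theta-\theta_0)/\sigma$. For bounded $t,t'$, as $\sigma\to0$, the difference $x-x'$ tends to an isometric image of $t-t'$, and
$$h\to\tfrac12(t-t')^\top S(\theta_0)(t-t').$$
The noise orthogonal to that image carries no information. The limiting experiment therefore observes $t+\epsilon$ in $\mathbb R^d$. If $t\sim\mu$, the identity of Brown (1971) gives the limiting gradient
$$\operatorname{tr}\big(S\,\mathbb E\operatorname{Cov}(t\mid t+\epsilon)\big)=\operatorname{tr}S-\mathcal J_S(\mu*\phi).\tag{A.4}$$

**The true prior.** Fix an interior $\theta$ and the noise $\epsilon$, and take $\theta_0=\theta$. The posterior density of $t'$ is proportional to $\pi(\theta')\phi(\epsilon+x-x')$. Assumption 1 provides a Gaussian dominating function. So this law converges to $\mathcal N(F^{-1/2}B^\top\epsilon,I_d)$, and averaging over $\epsilon$ gives $t'\Rightarrow\mathcal N(0,2I_d)$. By (A.1), $h$ is uniformly integrable. Hence $G(\pi)\to\mathbb E_\pi\operatorname{tr}S$.

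**Lower bound.** The function $J_M$ is finite and concave on positive definite matrices, and therefore continuous. We claim that, uniformly over priors $\nu$ with at most $M$ atoms,
$$G(\nu)\le\int\big[\operatorname{tr}S-J_M(S)\big]d\nu+o(1)\qquad(\sigma\to0).\tag{A.5}$$

Given any sequence of such priors with $\sigma\to0$, pass to a subsequence on which all atoms and weights converge, and each $(\theta_i-\theta_j)/\sigma$ either converges or diverges in norm. Finite limits divide the atoms into clusters. By (A.2), pairs from different clusters contribute $o(1)$ to $G(\nu)$. Within a cluster, apply dominated convergence to
$$P_{ij}=w_i\,\mathbb E\frac{w_j\phi(\epsilon+x_i-x_j)}{\sum_kw_k\phi(\epsilon+x_i-x_k)}.$$
Each cluster contributes its limiting mass times a quantity of the form (A.4), with $\mu$ having at most $M$ atoms. This proves (A.5).

Taking expectations and using faithfulness gives $\beta_M\ge\mathbb E_\pi J_M(S)$. If $S$ is constant, so is the integrand in (A.5), and faithfulness is not needed.

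**Upper bound.** Given $\delta>0$, choose $M$-atom measures $\mu_\theta$ with
$$\mathcal J_{S(\theta)}(\mu_\theta*\phi)\le J_M(S(\theta))+\delta.$$
By continuity and compactness, $\theta\mapsto\mu_\theta$ can be taken measurable with finitely many values. Draw $\theta\sim\pi$ and let $\nu_\sigma$ be the image of $\mu_\theta$ under $t\mapsto\theta+\sigma F(\theta)^{-1/2}t$. If an atom leaves $\Theta$, use $\delta_\theta$ instead. This family is faithful. By (A.4) and bounded convergence, its limiting absolute bias is at most $\mathbb E_\pi J_M(S)+\delta$. ∎

### Proof of Theorem 4

By homogeneity we may assume $\det S=1$. In this proof, constants may depend on $d$, $S$ and the auxiliary choices, but not on $M$.

After a volume-preserving linear change of variables, the Faber–Krahn inequality states that every $u\in H^1(\mathbb R^d)$ vanishing outside a set of volume $V$ satisfies
$$\int\nabla u^\top S\,\nabla u\ge j_d^2(\omega_d/V)^{2/d}\int u^2.\tag{A.6}$$
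Equality holds for the ground state of the ellipsoid $\mathcal E_R=\{x:x^\top S^{-1}x\le R^2\}$, which has volume $\omega_dR^d$.

**Lower bound.** Let $p=\sum_{i=1}^Mw_i\phi(\cdot-x_i)$. We may assume $\mathcal J_S(p)\le M^{-2/d}\log^2M$, since otherwise there is nothing to prove. Cauchy–Schwarz then gives $\|\nabla p\|_{L^1}\le M^{-1/d+o(1)}$.

Fix $\delta\in(0,1)$ and a function $g$ admissible in (3). Fix also a Schwartz function $\chi\ge0$ with $\int\chi^2=1$ whose Fourier transform is supported in the unit ball. Put
$$r^2=\frac{(1-\delta)\log M}{2\pi^2d}.$$

*Step 1: the atoms integrate low frequencies accurately.* Let $k$ be either $\chi^2$ or $k_\xi(z)=\chi(z)e^{-2\pi i\xi\cdot z}$ with $|\xi|\le r$. Define
$$e_k(t)=\Big|\sum_iw_ik(x_i-t)-p(t)\int k\Big|.$$
Write $k=H*\phi$, where $\hat H(\zeta)=\hat k(\zeta)e^{2\pi^2|\zeta|^2}$. The function $\hat H$ is supported in a ball of radius $2$. Its derivatives up to order $d+2$ are bounded by
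$$Cr^{d+2}e^{2\pi^2(r+2)^2}=M^{(1-\delta)/d+o(1)}.$$
Integration by parts gives $\int|z||H(z)|\,dz\le M^{(1-\delta)/d+o(1)}$.

Now $\sum_iw_ik(x_i-t)=\int p(t+z)H(z)\,dz$ and $\int H=\int k$. Therefore, uniformly in $k$,
$$\int e_k(t)\,dt\le\|\nabla p\|_{L^1}\int|z||H(z)|\,dz\le M^{-\delta/d+o(1)}.$$
Put $\eta=M^{-\delta/(3d)}$ and
$$E=\Big\{t:\ e_{\chi^2}(t)+e_{k_0}(t)+\int_{|\xi|\le r}e_{k_\xi}(t)\,d\xi\le\eta\,p(t)\Big\}.$$
By Markov's inequality, $\int_{E^c}p\le\eta$ for large $M$.

*Step 2: there are many atoms near each point of $E$.* Fix $t\in E$. Put
$$\chi_i=\chi(x_i-t),\qquad a_i=w_i\chi_i\ge0,\qquad m(\xi)=\sum_iw_ik_\xi(x_i-t).$$
We have $|m(\xi)|\le m(0)\le Cp(t)$, and $m$ is within $\eta p(t)$ of $p(t)\hat\chi$ in $L^1(\{|\xi|\le r\})$. By Plancherel's theorem for $\chi$,
$$\int_{|\xi|\le r}|m|^2\le(1+C\eta)\,p(t)^2.$$
Since $\hat g\ge0$, we have $g\le g(0)$. The two sign conditions on $g$ then yield
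$$r^d\hat g(0)\sum_ia_i^2\le r^d\sum_{i,j}a_ia_j\hat g\big(r(x_i-x_j)\big)=\int g(\xi/r)|m(\xi)|^2d\xi\le(1+C\eta)\,g(0)\,p(t)^2.$$
On the other hand, the bound on $e_{\chi^2}$ and Cauchy–Schwarz give
$$(1-\eta)^2p(t)^2\le\Big(\sum_ia_i\chi_i\Big)^2\le\sum_ia_i^2\,\sum_i\chi_i^2.$$
Together these show that $\sum_i\chi(x_i-t)^2\ge(1-C\eta)\,r^d\hat g(0)/g(0)$ on $E$. The left side has integral $M$ over $\mathbb R^d$. Hence
$$|E|\le V:=(1+C\eta)\frac{Mg(0)}{r^d\hat g(0)}.$$

*Step 3: concentration forces Fisher information.* Put $s^2=\sqrt\eta/V$ and $u=(\sqrt p-s)_+$. The set $\{u>0\}$ has volume at most $V+\eta/s^2=(1+\sqrt\eta)V$. Moreover
$$\|u\|_{L^2}\ge\|\sqrt p\|_{L^2(E)}-s\sqrt V\ge\sqrt{1-\eta}-\eta^{1/4}.$$
By (A.6),
$$\mathcal J_S(p)\ge4\int\nabla u^\top S\,\nabla u\ge(4-o(1))\,j_d^2(\omega_d/V)^{2/d}.$$
With $\Delta_g=\omega_d2^{-d}g(0)/\hat g(0)$, the right side equals $(1-\delta-o(1))\,c_d(\Delta_g)M^{-2/d}\log M$. Let $\delta\to0$ and optimize over $g$.

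**Upper bound.** Let $\Lambda_0$ be a densest lattice with shortest nonzero vector of length $1$. Its covolume is $\omega_d2^{-d}/\Delta_d^{\rm lat}$. Fix $\delta,s>0$ and put $\tau=s/(1+s)$. For large $M$, define $R$ and $r$ by
$$2\pi^2\tau r^2=(1+\delta)\log R,\qquad M=(1+2\delta)^d\,\omega_d^2\,(Rr/2)^d/\Delta_d^{\rm lat}.\tag{A.7}$$
Let $\Lambda$ be the dual lattice of $r\Lambda_0$. Let $\rho$ be the squared normalized ground state of $\mathcal E_R$, so that $\mathcal J_S(\rho)=4j_d^2/R^2$. Write $\phi_s$ for the density of $\mathcal N(0,sI_d)$, and set
$$\mu=\operatorname{covol}(\Lambda)\sum_{x\in\Lambda}(\rho*\phi_s)(x)\,\delta_x,\qquad p=\mu*\phi,\qquad p_0=\rho*\phi_{s+1}.$$
Completing the square and applying Poisson summation gives
$$p(y)=\int\rho(z)\phi_{s+1}(y-z)\,\vartheta\big(\tau y+(1-\tau)z\big)dz,\qquad\vartheta(u)=\sum_{\xi\in r\Lambda_0}e^{-2\pi^2\tau|\xi|^2+2\pi i\xi\cdot u}.$$
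By (A.7), $|\vartheta-1|+|\nabla\vartheta|\le\eta:=Cre^{-2\pi^2\tau r^2}=o(1/R)$. Hence $|p-p_0|\le\eta p_0$ and
$$|\nabla p-\nabla p_0|(y)\le\eta\int\rho(z)\phi_{s+1}(y-z)(1+|y-z|)\,dz.$$
Cauchy–Schwarz gives $\int|\nabla p-\nabla p_0|^2/p_0\le C\eta^2$. Convolution does not increase $\mathcal J_S$, so
$$\mathcal J_S(p)\le\frac{(2j_d/R+C\eta)^2}{1-\eta}=(1+o(1))\frac{4j_d^2}{R^2}.$$
The mass of $\mu$ is $1+O(\eta)$, so the same bound holds after we normalize it.

Let $\mu'$ be $\mu$ conditioned on $\mathcal E_{(1+\delta)R}$. By (A.7), it has at most $M$ atoms for large $M$. The expression (A.4) is the Bayes risk for the quadratic loss defined by $S$. The Bayes rule for $\mu'$ has norm at most $CR$, and the discarded part of $\mu$ satisfies $\int(|x|+R)^2d\mu=O(e^{-cR^2})$. Using that rule under $\mu$ gives
$$\mathcal J_S(\mu'*\phi)\le\mathcal J_S(\mu*\phi)+O(e^{-cR^2}).$$
Finally $\log R\sim d^{-1}\log M$, so (A.7) yields
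$$J_M(S)\le\Big(\frac{(1+\delta)(1+2\delta)^2}{\tau}+o(1)\Big)\,c_d(\Delta_d^{\rm lat})\,\frac{\log M}{M^{2/d}}.$$
Let $\delta\to0$ and $s\to\infty$. ∎

### Proof of Corollary 2

Combine Theorems 3 and 4. The bound $J_M(S)\le\|S\|J_M(I_d)$ lets us pass both inequalities through $\mathbb E_\pi$ by Fatou's lemma and its reverse form. The three lattices named are similar to their duals.

For the last claim, take $f=\lambda\theta$ at $\lambda=1$ with the uniform prior. Both assumptions hold and $S=I_d$, so the lower bound applies to all schemes, faithful or not. ∎

### Proof of Theorem 5

Let $b\in\{0,1\}$ record which interval contains $\theta$. For a prior $\nu$, let $H_\nu(\lambda)\ge0$ be the conditional entropy of $b$ given $y$. Then
$$U(\lambda;\nu)=I(\theta;y\mid b)+H(b)-H_\nu(\lambda).$$
The first two terms do not depend on $\lambda$, so $G(\nu)=-H_\nu'(\lambda)$.

Let $p_0,p_1$ be the sub-densities of $y$ on $\{b=0\}$ and $\{b=1\}$. For an atomic prior, $\log(1+t)\le\sqrt t$ gives
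$$H_\nu(\lambda)\le2\int\sqrt{p_0p_1}\le2\sum_{b_i=0,\ b_j=1}\sqrt{w_iw_j}\,\exp\Big(-\frac{(\theta_j-2+\lambda-\theta_i)^2}{8\sigma^2}\Big).$$
The coefficients $\sqrt{w_iw_j}$ here sum to at most $\frac14(\sum_i\sqrt{w_i})^2\le M/4$. Therefore
$$\int_0^1H_\nu(\lambda)\,d\lambda\le\sqrt{2\pi}\,\sigma M.$$

Under $\pi$, the two branches overlap on an interval of length $1-\lambda$. Thus $H_\pi(\lambda)\to(1-\lambda)\log2$ boundedly as $\sigma\to0$. If the absolute bias is at most $1/2$ throughout $[0,1]$, then
$$\mathbb EH_\nu(\lambda)\ge\mathbb E[H_\nu(\lambda)-H_\nu(1)]\ge H_\pi(\lambda)-H_\pi(1)-\tfrac12(1-\lambda).$$
Integrating over $\lambda$ gives $\sqrt{2\pi}\,\sigma M\ge\frac12(\log2-\frac12)-o(1)$. This implies $\sigma M\ge1/30$ for all sufficiently small $\sigma$. ∎
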